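# One Voting Rule for Every Crowd: Aggregating Rankings from Voters of Unknown Accuracy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Background:** When experts differ in accuracy, their votes should be weighted. The right weights depend on accuracies that are seldom known.

**Objectives and Research Questions:** We consider experts drawn from an arbitrary population, with accuracies between $1/2$ and a fixed bound below $1$. How many are needed to rank $m$ items within a given Kendall-tau distance of the truth? Must the voting rule be tailored to the population?

**Methods:** We work in the Condorcet noise model. The upper bound uses betting tests between rankings, and the lower bound uses a truncated second moment.

**Results:** We determine the number of experts up to a constant factor, for every population and every distance from $m$ to $cm^2$. A single anonymous and neutral variant of the Kemeny rule attains this number, knowing neither the population nor the distance. Both results extend to exact recovery whenever $2^m$ experts suffice. Rules based on pairwise tallies can need exponentially more experts.

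**Conclusions:** Not knowing the individual accuracies can be very costly. Not knowing their distribution costs only a further constant factor.

## KEYWORDS

Social Choice Theory, Rank Aggregation, Crowdsourcing, Instance Optimality

## 1 INTRODUCTION

Suppose that a thousand experts compare the same items, and that ten of them are competent while the rest guess. If we knew which ten, we could ignore the others. If we knew the true ranking, we could grade the reports and find the ten. Usually we know neither. The crowd might even consist of a thousand equally weak experts, in which case every vote should count the same.

*The Condorcet model.* There is a true ranking of $m$ items. An expert of accuracy $p$ reports each pair correctly with probability $p$, independently across pairs. For equal accuracies, Young [20] showed that the Kemeny rule returns the most likely ranking. The distance from the truth has been studied under the name *noisy sorting* [3], and Mao et al. [16] found its optimal order for a given noise level.

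*Heterogeneous experts.* Kabla and Meir [14] let each expert have her own known accuracy. They proved that the Kemeny rule with the Grofman weights $\log\frac{p}{1-p}$ maximizes the likelihood and misorders $O(m\log m)$ pairs in expectation. They asked how the distance depends on the experts, and what happens when the accuracies are unknown. The second question goes back to Berend and Kontorovich [1], who studied two items. We take up both questions for experts drawn independently from a population, which we call a *crowd*.

### 1.1 Optimality for Every Crowd

The maximum likelihood approach prescribes a different voting rule for each noise model. Caragiannis et al. [5] therefore looked for rules that work across whole families of models. Their guarantee for such families is that the truth is found in the limit of infinitely many voters. We ask for more: can one rule need about as few experts, on every crowd, as the best rule designed for that crowd?

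*Crowdsourcing.* Unknown accuracies have been studied extensively for unstructured labels [9]. Zhang et al. [21] and Gao et al. [11] obtain optimal rates under conditions that allow the individual accuracies to be estimated. Karger et al. [15] obtain optimality for the worst crowd of a given average quality, and point out that this does not imply optimality for each crowd. Ranking methods that fit a reliability parameter to each judge appear in [6, 13, 19].

*Adaptive estimation.* The closest result in spirit is due to Compton and Valiant [7]. They estimate the center of an unknown symmetric mixture of $k$ log-concave densities on the line, losing a factor of $k\cdot\mathrm{polylog}(n)$ in the sample size. For rankings, as far as we know, the number of experts was not characterized even when the crowd is known.

### 1.2 Our Contribution

Our main result is that a universal rule exists.

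> There is one voting rule with the following property. For every crowd and every $m\le d\le cm^2$, if some rule gets within distance $d$ of the truth with $n$ experts, then this rule does so with $Cn$ experts. The same holds for $0\le d<m$, provided that $n\le2^m$.

Here $m$ is large, and success is required with probability $2/3$. The competing rule may know both the crowd and $d$. The constants depend only on the upper bound on the accuracies. In particular, the crowd may depend on $m$, and its competent members may be too rare or too weak to identify.

We also give a formula for the number of experts (Theorem 6). It depends on how well an expert's accuracy can be predicted from her own graded answers. For some crowds it shows an all-or-nothing effect: distance $cm^2$ requires as many experts as distance $m$, up to a constant factor.

Several tools are borrowed. Returning a candidate that survives pairwise tests goes back to Le Cam and Birgé [2], and a related scheme is used in [7]. Our tests are betting tests [18]. Conditional second moments are a standard route to all-or-nothing lower bounds [17]. The main new step is a measure of the evidence in a single report that controls both bounds for all crowds (Section 3).

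## 2 PRELIMINARIES

There are $m$ items and $M=\binom m2$ pairs. We denote the true ranking by $L^*$ and the Kendall-tau distance by $d_{KT}$. Logarithms are natural.

*Crowds.* Fix $0<\bar\beta<1$. A crowd is a distribution $G$ on $[0,\bar\beta]$ with positive mean. Each of $n$ experts independently draws a hidden *bias* $\beta\sim G$ and reports all pairs with accuracy $(1+\beta)/2$.

We write $\beta=\beta(z)$, where the *percentile* $z$ is uniform on $[0,1]$ and $\beta(\cdot)$ is the quantile function of $G$. Let $\lambda=\operatorname{artanh}\beta$, which is half the Grofman weight. Expectation given $z$ is denoted $E_z$.

A rule maps the reports to a ranking, possibly at random. It *achieves* $d$ if, for every $L^*$, its output is within distance $d$ of $L^*$ with probability at least $2/3$. Let $N^*(G,d)$ be the least $n\ge1$ for which some rule achieves $d$.

*Grading an expert.* List the pairs in any order. Let $x_t=1$ if the expert's $t$-th answer is correct and $x_t=-1$ otherwise. Her *score* after $t$ answers is $Y_t=x_1+\dots+x_t$. Define
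$$\ell_z(y,t)=\frac{e^{\lambda y}}{\cosh^t\lambda},\qquad \hat\beta(y,t)=\frac{E[\beta\,\ell_z(y,t)]}{E[\ell_z(y,t)]}.$$
Then $\ell_z(Y_t,t)$ is the likelihood ratio against guessing. The number $\hat\beta(Y_t,t)$ is the conditional mean of both $\beta$ and $x_{t+1}$, given the first $t$ answers. The *learning curve* of the crowd is
$$\phi_G(t)=E\big[\hat\beta(Y_t,t)^2\big].$$
It is nondecreasing in $t$ and lies between $(E\beta)^2$ and $E\beta^2$.

*Trimming.* Experts who are too rare to appear in the sample should not count. Put $z_n=1-\frac1{10n}$, and let $G_n$ be the law of $\beta(z)$ given $z\le z_n$. For real $k\ge0$ let $t(k)=\max\{M-\lceil k\rceil,0\}$, and define
$$\varphi_n(k)=\phi_{G_n}(t(k)),\qquad J_n(u,v)=\int_u^v\varphi_n(k)\,dk.$$
The function $\varphi_n$ is nonincreasing.

*Block orders.* For $1\le b\le m$, cut a ranking $L$ into consecutive blocks of size $b$, the last possibly smaller, and tie the items within each block. Call the result $L_b$, and let $\mathcal W_b$ be the set of all such orders. Each has the same number $u_b\le m(b-1)/2$ of tied pairs.

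A pair is *disputed* by $W,W'\in\mathcal W_b$ if they order it strictly and oppositely. Let $r(W,W')$ be the number of disputed pairs. Then
$$d_{KT}(L,L')\le r(L_b,L'_b)+m(b-1).\tag{1}$$

**Lemma 1.** *Given $W\in\mathcal W_b$, at most $Q_b(r):=\big(22(1+\frac r{mb})\big)^m$ orders $W'\in\mathcal W_b$ have $r(W,W')\le r$. For $1\le r\le m$, at most $(2em/r)^r$ rankings are at distance exactly $r$ from a given ranking.*

*Proof.* The total displacement between two rankings is at most twice their distance [10]. By (1), the block indices of the items therefore change by a total of at most $s=3m+2r/b$. There are at most $2^m\binom{\lfloor s\rfloor+m}{m}\le(2e(1+s/m))^m\le Q_b(r)$ such changes. For the second claim, inversion tables give the bound $\binom{m+r-1}{r}\le(2em/r)^r$. □

*Constants.* The letters $c,C$ denote positive constants that depend only on $\bar\beta$ and may change between occurrences. We assume that $m$ exceeds a constant of this kind. Fix $\kappa\ge1$ and $\rho<1$ such that $\lambda\le\kappa\beta$ and $\log\cosh\lambda\le\rho^2\lambda\beta$ for all $\beta\le\bar\beta$. These exist by continuity, since $\log\cosh\lambda/(\lambda\beta)$ is below $1$ and tends to $1/2$ at zero. Put $A=\max\{3+2\kappa,\ 1/(1-\rho)\}$.

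### 2.1 Voting Rules

Our rule lets one order challenge another by betting that the experts side with it on the disputed pairs. The stake on an expert depends on her score so far.

A *stake function* is a map $w(y,t)\in[0,1/3]$, defined for $|y|\le t<M$. It *fits* $G$ if $\hat\beta/192\le w\le\hat\beta/3$ everywhere.

**Lemma 2.** *For all $m,n$ there is a family $\mathcal F$ of at most $e^{Cm}$ stake functions that contains a fit for every crowd with $|\log(\sqrt n\,E\beta)|\le m^3$.*

*Proof.* Let $a_0(y)=E\ell_z(y,M)$ and $a_1(y)=E[\beta\ell_z(y,M)]/E\beta$. On $[-M,M]$ their logarithms are convex, $C$-Lipschitz and at most $CM$ in absolute value.

Bronshtein's theorem [4] states that the convex $1$-Lipschitz functions from $[-1,1]$ to $[-1,1]$ have an $\epsilon$-net of size $\exp(O(\epsilon^{-1/2}))$ in the supremum norm. Rescale and take $\epsilon=c/M$. This gives a list of $e^{Cm}$ positive functions, independent of $G$, that contains $a_0$ and $a_1$ up to a factor of $2$.

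If $X$ is a sum of $M-t$ fair signs, then $\ell_z(y,t)=E_X\ell_z(y+X,M)$. Hence
$$\hat\beta(y,t)=E\beta\cdot\frac{E_X\,a_1(y+X)}{E_X\,a_0(y+X)}.$$
Replace $a_0,a_1$ by members of the list, and replace $E\beta$ by $2^j/\sqrt n$ for an integer $|j|\le2m^3$. Some replacement is accurate to a factor of $8$. Let $\mathcal F$ consist of all the resulting functions, divided by $24$ and capped at $1/3$. □

*Challenges.* Draw one uniformly random order of the pairs. Let $W,W'\in\mathcal W_b$ have $r\ge1$ disputed pairs. When $W$ challenges $W'$, we list first the undisputed pairs that $W$ orders strictly, and then the disputed pairs. Each group follows the random order. Let $x_{i,t}$ and $Y_{i,t}$ be the answers and scores of expert $i$ on this list, graded as if $W$ were true. There are two ways for $W$ to veto $W'$.

**Betting.** $W$ vetoes $W'$ if for some $w\in\mathcal F$,
$$\Pi_w:=\prod_{i=1}^n\ \prod_{t:\ \text{pair }t+1\text{ is disputed}}\big(1+w(Y_{i,t},t)\,x_{i,t+1}\big)\ \ge\ |\mathcal F|\,Q_b(r)^2.$$

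**Weighted majority.** This applies only when $b=1$ and $r\le m$. For each $w\in\mathcal F$ and $M-3m\le t<M-2m$, scale the vector $(w(Y_{i,t},t))_{i\le n}$ to unit Euclidean length, unless it is zero. Among these vectors choose $q$ to maximize $\sum_{M-2m<s\le M-m}\sum_iq_ix_{i,s}$. Then $W$ vetoes $W'$ if
$$\sum_{s>M-r}\sum_iq_ix_{i,s}\ge2r\sqrt{\log(2em/r)}.$$

**Kemeny with vetoes (KV).** A ranking $L$ *survives* if none of $L_1,\dots,L_m$ is vetoed. The rule returns a surviving ranking with the most pairwise agreements with the reports, breaking ties uniformly. If none survives, it returns a uniformly random ranking.

KV is anonymous and neutral, and it depends on neither $G$ nor $d$.

## 3 THE EVIDENCE IN ONE REPORT

We compare each expert only with the part of the crowd below her. Define
$$f_z(y,t)=\int_0^z\ell_{z'}(y,t)\,dz',\qquad h_z(y,t)=\frac{\partial}{\partial y}\log f_z(y,t).$$
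Thus $h_z$ is the posterior mean of $\lambda(z')$ when $z'$ is restricted to $[0,z]$. For an expert with percentile $z$ and total score $Y=Y_M$, the *evidence* between scales $0\le u\le v$ is
$$\omega_{z,Y}(u,v)=\log\frac{f_z(Y-\beta u,M)}{f_z(Y-\beta v,M)}=\beta\int_u^vh_z(Y-\beta k,M)\,dk.$$
It is nonnegative and additive over intervals. We usually omit the subscripts. Put
$$\sigma_k(z)=\beta\,E_zh_z(Y-\beta k,M),\qquad \mu_k(z)=\beta\,E_zh_z\big(Y_{t(k)},t(k)\big),$$
so that $E_z\omega(u,v)=\int_u^v\sigma_k(z)\,dk$.

The next three lemmas are proved in Appendix A. The first relates the evidence to the learning curve.

**Lemma 3.**

*(a) $\mu_k(z)$ is nondecreasing in $z$, and $c\,\varphi_n(k)\le\int_0^{z_n}\mu_k(z)\,dz\le C\varphi_n(k)$.*

*(b) $\sigma_{2k}\le C\mu_k$ for $k\ge0$, and $\mu_k\le C\sigma_{k/A}$ for $0\le k\le M$.*

*(c) $\operatorname{Var}_z\omega(u,v)\le Cm\,E_z\omega(u/2,v)$.*

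The second says that betting on the truth earns a constant fraction of the evidence.

**Lemma 4.** *Let $w$ fit $G$, let $0\le u<v\le M$ be integers, and let $\Pi=\prod_{M-v\le t<M-u}(1+w(Y_t,t)x_{t+1})$ for one expert drawn from $G$. Then*
$$E\big[\Pi^{-1/2}e^{c\,\omega(Au,Av)}\big]\le1.$$

The third will show that no rule can do much better. Let the percentile be uniform on $[0,z_n]$, and write $f=f_{z_n}$. Fix a block order $W$ with $D$ tied pairs, and rankings $L,L'$ that refine $W$. For a report $s$, let $Y,Y'$ be its total scores when graded by $L,L'$. Let $y_0$ be its score on the pairs that $W$ orders. Define
$$R(s)=\frac{f(y_0,M-D)}{2^Mz_n},\qquad \Lambda_L(z,s)=\frac{\ell_z(Y,M)}{f(y_0,M-D)}.$$
Here $R$ is the law of a report whose answers on the tied pairs are replaced by fair coins. The product $R\Lambda_L$ is the joint density of $(z,s)$ when $L$ is true.

**Lemma 5.** *If $d_{KT}(L,L')=r$ and $v\ge5D$, then*
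$$E_{s\sim R}\iint_{[0,z_n]^2}\Lambda_L(z,s)\Lambda_{L'}(z',s)\,e^{-2\omega_{z,Y}(r/3,v)-2\omega_{z',Y'}(r/3,v)}\,dz\,dz'\le1+258\,J_n(r,D).$$

From now on $\Omega(u,v)$ is the total evidence of all experts, and $\bar\Omega(u,v)$ is its mean given their percentiles.

## 4 HOW MANY EXPERTS ARE NEEDED?

Suppose that all but $k$ pairs are resolved. We can then grade an expert on $M-k$ pairs, and her next answer carries about $\varphi_n(k)$ nats. Passing from $v$ unresolved pairs to $u$ thus yields about $J_n(u,v)$ nats per expert. The number of nats needed to describe this refinement is about
$$H(u,v)=m\log\frac{m+v}{m+u}.$$
To reach distance $d$, we should be able to pay for a passage from every larger scale to some scale below $d$. This motivates the definition
$$\Gamma_n(d)=\min_{2d\le v\le M}\ \max_{0\le u\le d}\ \frac{J_n(u,v)}{H(u,v)}\qquad\text{for }d\ge m.$$
For $d<m$ we set
$$\Gamma_n(d)=\min\Big\{\Gamma_n(m),\ \frac{\varphi_n(0)}{\log(2em/(d+1))}\Big\}.$$
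Let $N(G,d)$ be the least $n$ with $n\Gamma_n(d)\ge1$.

**Theorem 6.** *Let $G$ be any crowd, let $0\le d\le m^2/10^5$ be an integer, and put $N=N(G,d)$.*

*(a) No rule achieves $d$ with fewer than $cN$ experts.*

*(b) If $d\ge m$ or $N\le e^m$, then KV achieves $d$ with any $n\ge CN$ experts.*

By part (a), $N^*\le2^m$ implies $N\le e^m$. We therefore get the result stated in the introduction.

**Corollary 7.** *For $d$ in the same range, if $d\ge m$ or $N^*(G,d)\le2^m$, then KV achieves $d$ with any $n\ge CN^*(G,d)$ experts.*

We prove the theorem here for $d\ge m$. The case $d<m$ is in Appendix B.

### 4.1 Upper bound

*The truth survives.* In a challenge against $L^*_b$, the challenger is wrong on every disputed pair. Each bet then has conditional mean at most zero, so $E\Pi_w\le1$. By Markov's inequality and Lemma 1, the probability of a betting veto is at most $mM\,22^{-m}$.

In a weighted majority, $q$ is nonnegative and is determined by undisputed pairs. Condition on those answers and on the percentiles. Hoeffding's inequality bounds the probability of a veto at distance $r$ by $(2em/r)^{-2r}$. By Lemma 1 these probabilities sum to $O(1/m)$. So $L^*$ survives with probability $1-O(1/m)$.

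**Proposition 8.** *Let $d\ge m$ and $n_0\Gamma_{n_0}(d)\ge1$. If $n\ge Cn_0$ and some $w\in\mathcal F$ fits $G$, then with probability at least $0.9$ no ranking at distance more than $d$ from $L^*$ survives.*

*Proof.* **The mean evidence.** Apply Chernoff's bound at the points $x=2^j/(10n_0)$. With probability at least $0.99$, for every $x\in[\frac1{10n_0},1]$ at least $nx/4$ percentiles exceed $1-x$. On this event,
$$\sum_ig(z_i)\ge\frac n4\int_0^{z_{n_0}}g(z)\,dz$$
for every nonnegative nondecreasing $g$. Lemma 3(a,b) then gives
$$\bar\Omega(u/A,v/A)\ge K\,n_0J_{n_0}(u,v)\qquad(0\le u\le v\le M),\tag{2}$$
where $K=cn/n_0$. We may take $K$ as large as needed.

**Choosing a scale.** Condition on percentiles satisfying (2). Let $u^*$ minimize
$$\Theta(x)=\bar\Omega(0,x)-Km\log(m+x)\quad\text{on }[0,d/A].$$
For each $v\in[2d,M]$ there is a $u\le d$ with $n_0J_{n_0}(u,v)\ge H(u,v)\ge H(u/A,v/A)$. By (2), $\Theta(v/A)\ge\Theta(u/A)\ge\Theta(u^*)$. Therefore
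$$\bar\Omega(u^*,v)\ge KH(u^*,v)\ge cKm\qquad(2d/A\le v\le M/A).$$
Minimality also gives $\bar\Omega(u^*/2,u^*)\le Km$. By Lemma 3(c), for these $v$ the conditional variance of $\Omega(u^*,v)$ is at most $Cm\,\bar\Omega(u^*,v)$.

**The actual evidence.** Let $v_0=2d/A$. Define $v_j$ by $H(u^*,v_j)=2^jH(u^*,v_0)$ for as long as $v_j\le M/A$. By Chebyshev's inequality, $\Omega(u^*,v_j)$ falls below half its mean with probability at most $C2^{-j}/K$. Except with probability $C/K$, we thus have, for all $r\in[d/2,M]$,
$$\Omega(u^*,r)\ge\tfrac K4H\big(u^*,\min\{r,M/A\}\big)\ge cKH(u^*,r).\tag{3}$$

**The vetoes.** Consider a challenge by $L^*_b$ against $W'$, with $r$ disputed pairs. Append the tied pairs of $L^*_b$ to the end of the list. Lemma 4 then applies to each expert with $u=u_b$ and $v=u_b+r$. Use Markov's inequality, without conditioning on the percentiles, and Lemma 1. With probability at least $1-mM\,22^{-m}$,
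$$\tfrac12\log\Pi_w\ge c\,\Omega\big(Au_b,A(u_b+r)\big)-2\log Q_b(r)\quad\text{for all }b,W'.\tag{4}$$

Take $b=1+\lfloor2u^*/(Am)\rfloor$. Then $Au_b\le u^*$, $m(b-1)\le d/2$ and $mb\ge(m+u^*)/A$.

Let $d_{KT}(L,L^*)>d$. By (1), $r=r(L_b^*,L_b)\ge d/2$. Hence $H(u^*,r)\ge cm$, and both $\log Q_b(r)$ and $\log|\mathcal F|$ are at most $CH(u^*,r)$. By (3) and (4), $\log\Pi_w\ge(cK-C)H(u^*,r)$. For large $K$ this exceeds the logarithm of the veto threshold, so $L$ does not survive. □

*Proof of Theorem 6(b) for $d\ge m$.* From $N\Gamma_N(d)\ge1$ we get $n\varphi_N(0)\ge c/m$. All likelihood ratios lie in $[e^{-CM},e^{CM}]$, so $\varphi_N(0)\le e^{CM}(E\beta)^2$. Thus $\sqrt n\,E\beta\ge e^{-m^3}$.

If $\sqrt n\,E\beta\le e^{m^3}$, then Lemma 2 and Proposition 8 apply. Otherwise, by Hoeffding's inequality, every pairwise majority is correct with probability $1-o(1)$. In that case $L^*$ is the unique Kemeny winner, and KV returns it whenever it survives. □

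### 4.2 Lower bound

**Proposition 9.** *There is a constant $\epsilon>0$ such that, if $m\le d\le m^2/10^5$ and $n\Gamma_n(d)\le\epsilon$, then no rule achieves $d$ with $n$ experts.*

*Proof.* With probability at least $0.9$ all percentiles are at most $z_n$. We condition on this, so that the experts are drawn from $G_n$.

**The prior.** Choose $v\in[2d,M]$ with $nJ_n(u,v)\le\epsilon H(u,v)$ for all $u\le d$. Put $b=\lceil\max\{v,10^5d\}/m\rceil\le m$ and $B=mb$. Then $v\le B\le10^5v$.

Fix $W\in\mathcal W_b$, which has $D\le B/2$ tied pairs. Draw $L^*$ uniformly from the set $\mathcal P$ of its refinements. The bound $k!\ge(k/e)^k$ gives $|\mathcal P|\ge(b/e)^me^{-b/e}\ge(b/4)^m$. For $0\le r\le2d$ let
$$\mathcal H(r)=m\log\frac B{m+r}\ge10m.$$
Then $Q_1(r)/|\mathcal P|\le88^me^{-\mathcal H(r)}\le e^{-\mathcal H(r)/2}$. Since $\varphi_n$ is nonincreasing,
$$nJ_n(r/12,3B)\le C\,nJ_n(r/12,v)\le C\epsilon\,\mathcal H(r).\tag{5}$$

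**The evidence is usually small.** Let $T$ be the event that
$$\Omega(r/3,3B)\le\mathcal H(r)/20\quad\text{for all }r\in[0,2d].$$
Daniels' theorem [8] states that the empirical distribution function $F_n$ of a uniform sample on $[0,1]$ satisfies $\Pr(\sup_xF_n(x)/x\ge a)=1/a$ for $a\ge1$. So with probability at least $0.99$, $\sum_ig(z_i)\le100n\,Eg(z)$ for all nonnegative nondecreasing $g$. Condition on such percentiles.

By Lemma 3 and (5), $\Omega(r/3,3B)$ has mean at most $C\epsilon\mathcal H(r)$ and variance at most $C\epsilon m\mathcal H(r)$. For small $\epsilon$, it exceeds $\mathcal H(r)/40$ with probability at most $C\epsilon m/\mathcal H(r)$.

Apply this at $r=0$ and at the points where $\mathcal H(r)=2^j\mathcal H(2d)$. The failure probabilities sum to at most $C\epsilon$. Every $r\in[0,2d]$ has such a point $r'\le r$ with $\mathcal H(r')\le2\mathcal H(r)$. Hence $\Pr(T)\ge0.9$.

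**Small evidence prevents success.** Fix the rule's random choices, and let $\hat L$ be its output. For reports $s_1,\dots,s_n$ put
$$Z_L=\int_{[0,z_n]^n}\mathbb 1_T\prod_i\Lambda_L(z_i,s_i)\,dz,$$
where the scores in $T$ are graded by $L$. The probability that $T$ holds and the rule succeeds is
$$P=E_{R^{\otimes n}}\Big[\frac1{|\mathcal P|}\sum_{L\in\mathcal P:\ d_{KT}(L,\hat L)\le d}Z_L\Big].$$
Any two rankings in this sum are at some distance $r\le2d$. For such a pair, we bound each indicator by $\exp(\mathcal H(r)/10-2\Omega(r/3,3B))$. The expectation then factors over the experts. Lemma 5 and (5) give
$$E_{R^{\otimes n}}[Z_LZ_{L'}]\le e^{\mathcal H(r)/5}\big(1+258J_n(r,D)\big)^n\le e^{\mathcal H(r)/4}.$$
By the Cauchy–Schwarz inequality,
$$P^2\le\sum_{r=0}^{2d}\frac{Q_1(r)}{|\mathcal P|}e^{\mathcal H(r)/4}\le m^2e^{-2m}.$$
The rule therefore succeeds with probability at most $0.1+0.1+me^{-m}<2/3$, on average over $\mathcal P$. □

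*Proof of Theorem 6(a) for $d\ge m$.* Lemma 3(a) gives $\Gamma_n\le C\Gamma_{n'}$ whenever $n\le n'$. Take $n'=N-1$, for which $n'\Gamma_{n'}(d)<1$. For a small enough constant $c$,
$$n<cN\ \Longrightarrow\ n\Gamma_n(d)\le\epsilon.\tag{6}$$
This implication holds for $d<m$ as well. Now apply Proposition 9. □

### 4.3 Examples

In this subsection $m\le d\le m^2/10^5$.

**Example 10.** If all experts have bias $\beta$, then $\varphi_n\equiv\beta^2$ and $\Gamma_n(d)=\Theta(\beta^2d/m)$. This agrees with the rate in [16].

More generally, let $\nu$ be the second moment of $G_n$. Predicting $\beta$ by a multiple of $Y_t$ gives $\phi_{G_n}(t)\ge\nu^2/(\nu+1/t)$. So whenever $\nu\ge1/M$, we have $\Gamma_n(d)=\Theta(\nu d/m)$. Such a crowd is as good as a homogeneous crowd of bias $\sqrt\nu$.

Next let $G^\eta$ be the crowd in which a fraction $\eta$ has bias $\bar\beta$ and the rest guess. Call a rule *graph-based* if it depends only on the unweighted pairwise tallies. The Borda, Copeland, Maximin and Kemeny rules are examples. The following adapts an observation of Gao and Zhou [12] about majority voting.

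**Proposition 11.** *Let $e^{-m}\le\eta\le1/100$. Then $N(G^\eta,d)=\Theta(1/\eta)$, while every graph-based rule needs at least $c/(M\eta)^2$ experts to achieve $d$.*

*Proof.* For $n\le1/(10\eta)$ the trimmed crowd only guesses. For $n\ge1/\eta$, Lemma 14 in Appendix B gives $\varphi_n(k)\ge c\eta$ for $k\le M/3$. Hence $\Gamma_n(d)\ge c\eta$.

Now condition on the percentiles, with $k\le n/2$ competent experts. Each tally is a $\mathrm{Bin}(n-k,\frac12)$ variable plus an independent shift in $[0,k]$. The same is true if everyone guesses. So the two laws of a tally differ by at most $k/\sqrt{n-k}$ in total variation.

Summing over pairs and averaging over $k$, the tallies are within $M\eta\sqrt{2n}+2\eta$ of a law that does not depend on $L^*$. If this is below $1/6$, no graph-based rule achieves $d$ for both a ranking and its reverse. □

**Example 12.** Let $\eta\le2^{-M}$. Then $\eta\ell_z\le1$ on all reports, and a direct calculation gives $\phi_{G^\eta}(t)=\Theta(\eta^2(1+\bar\beta^2)^t)$. Nearly all of $J_n$ comes from the smallest scales. Up to constants, $\Gamma_n$ is attained at $u=0$ and $v=M$, whatever $d$ is. A rough ranking is therefore as expensive as a fine one.

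The following table summarizes the examples.

| Crowd | Order of $N^*(G,d)$, attained by KV |
|---|---|
| All biases equal to $\beta$ | $1+m/(d\beta^2)$ |
| $G^\eta$ with $e^{-m}\le\eta\le1/100$ | $1/\eta$ |
| $G^\eta$ with $\eta\le2^{-M}$ | $m\log m\,/\,\big(\eta^2(1+\bar\beta^2)^M\big)$ |

### 4.4 Open Questions

Computing KV from its definition takes exponential time. Can a polynomial-time rule be optimal for every crowd? Crowds with few, weak experts resemble planted submatrix problems, so the answer may be negative.

Our guarantee is at a fixed confidence level, for independently drawn experts. We have not proved its analogue for the expected distance, or for anonymous rules on a fixed panel. Two ranges also remain open: accuracies tending to $1$, and distances below $m$ when more than $e^m$ experts are needed.

## 5 CONCLUSION

With known accuracies, an expert's value is determined by her Grofman weight. With unknown accuracies, the value of a crowd is determined by its learning curve. We turned this curve into a formula for the number of experts that a ranking requires, and showed that one voting rule attains the formula on all crowds at once.

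## A PROOFS OF SECTION 3

Throughout, $\beta,\lambda$ belong to percentile $z$, and $\beta',\lambda'$ belong to $z'$.

**Lemma 13.**

*(a) Both $f_z(y,t)$ and $h_z(y,t)$ are nondecreasing in $y$ and $z$, and nonincreasing in $t$. Also $0\le h_z\le\lambda$.*

*(b) Raising $y$ by $x\ge0$ multiplies each of them by at most $e^{\lambda x}$.*

*(c) $h_z(y,t-k)\le C\,h_z(y+\rho\beta k,t)$ for $0\le k\le t$.*

*(d) $E_ze^{\lambda x_1}\le e^{2\lambda\beta}$ and $E_ze^{-\lambda x_1}\le e^{-\lambda\beta/2}$.*

*Proof.* The statements about $f_z$ are immediate. The function $h_z$ is an average of $\lambda'\in[0,\lambda]$ with weights $\ell_{z'}(y,t)$. Raising $y$ or lowering $t$ tilts the weights by an increasing function of $\lambda'$. Raising $z$ adds larger values. This gives (a). Raising $y$ by $x$ multiplies each weight by a factor in $[1,e^{\lambda x}]$, which gives (b).

In (c), the weights on the right are those on the left times $e^{kg(\lambda')}$, where $g(l)=\rho\beta l-\log\cosh l$. Put $l_0=(1-\rho)\lambda$. By the choice of $\rho$, $g(\lambda)\ge\rho\beta l_0\ge g(l_0)$. Since $g$ is concave, it is nondecreasing on $[0,l_0]$ and at least $g(l_0)$ on $[l_0,\lambda]$.

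So $g(\lambda')$ and $\min\{\lambda',l_0\}$ are similarly ordered, and the tilt does not decrease the mean of $\min\{\lambda',l_0\}$. Now use $(1-\rho)\lambda'\le\min\{\lambda',l_0\}\le\lambda'$.

The two expectations in (d) equal $\exp\int_\lambda^{2\lambda}\tanh$ and $\exp(-\int_0^\lambda\tanh)$. The bounds follow from the concavity of $\tanh$. □

### A.1 Proof of Lemma 3

(a) Raising $z$ raises $\beta$ and $h_z$, and raises the score stochastically. So $\mu_k$ is nondecreasing.

Let $z$ be uniform on $[0,z_n]$, and let $z'$ be an independent draw from its posterior after $t=t(k)$ answers. By symmetry,
$$\varphi_n(k)=E[\beta\beta']=2E[\beta\beta'\mathbb 1_{z'\le z}]\le2E[\beta h_z(Y_t,t)]=2E\mu_k(z).$$
Conversely, $E[\beta h_z]\le E[\beta h_{z_n}]=E[\beta\lambda']\le\kappa\varphi_n(k)$. Finally, $z_n\ge0.9$.

(b) Let $j=M-t(k)\le k+1$, and let $X$ be the sum of the last $j$ answers. Given $z$, it is independent of $Y_{M-j}$. By Lemma 13(a,b),
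$$h_z(Y-2\beta k,M)\le C\,h_z(Y_{M-j},M-j)\big(1+e^{\lambda(X-2\beta j)}\big).$$
Lemma 13(d) now gives the first inequality.

For the second, note that $j\ge k$. With probability at least $1/2$ we have $X\ge\beta j-2$, since a binomial median is within $1$ of the mean. On this event Lemma 13 gives
$$h_z(Y_{M-j},M-j)\le C\,h_z(Y_{M-j}+\rho\beta j,M)\le C\,h_z(Y-\beta k/A,M).$$

(c) As a function of $Y$, the derivative of $\omega(u,v)$ lies in $[0,h_z(Y-\beta u,M)]$. So changing one answer changes $\omega(u,v)$ by at most $Ch_z(Y-\beta u,M)$. The Efron–Stein inequality and $h_z\le\kappa\beta$ give $\operatorname{Var}_z\omega(u,v)\le CM\sigma_u$.

If $u\ge m$, then $\sigma_u\le\frac2mE_z\omega(u/2,u)$, because $\sigma_k$ is nonincreasing in $k$. This proves the claim in that case. If $v\le m$, the claim follows from $0\le\omega(u,v)\le Cm$. Otherwise split the interval at $m$ and add the two bounds, losing a factor of $2$. □

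### A.2 Proof of Lemma 4

Write $h=h_z(\cdot,M)$, $w_t=w(Y_t,t)$ and $\hat\beta_t=\hat\beta(Y_t,t)$. Sums over $t$ range over $M-v\le t<M-u$. Put
$$V=\beta\sum_{u<k\le v}h(Y_{M-k}),\qquad V'=\beta\sum_{u<k\le v}h(Y-A\beta k).$$

**The bets earn $V$.** If $x_{t+1}$ has conditional mean $a_t$, Hoeffding's lemma gives
$$E\exp\sum_t\big(w_t(a_t-x_{t+1})-w_t^2/2\big)\le1.$$
This holds with $a_t=\hat\beta_t$. It also holds with $a_t=\beta$, when $z$ is included in the conditioning. By Cauchy–Schwarz it holds with $a_t=(\beta+\hat\beta_t)/2$.

Since $\log(1+w_tx_{t+1})\ge w_tx_{t+1}-w_t^2$ and $w_t\le\hat\beta_t/3$, we obtain $E[\Pi^{-1}\exp(\frac12\sum_t\beta w_t)]\le1$. Moreover, $w_t\ge c\,h_1(Y_t,t)\ge c\,h(Y_t)$. So for a constant $c_1\le1$,
$$E\big[\Pi^{-1}e^{c_1V}\big]\le1.\tag{7}$$

**Comparing $V$ with $V'$.** Fix $z$. We may assume $h>0$, since otherwise $V=V'=0$. Let
$$\xi=\max_{0\le k\le M}\lambda\big(Y-Y_{M-k}-(A-1)\beta k\big)\ge0.$$
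Then $Y-A\beta k\le Y_{M-k}+\xi/\lambda-\beta k$.

For $k\ge\xi/(\lambda\beta)$, the $k$-th term of $V'$ is at most the $k$-th term of $V$. Each remaining term is at most $\lambda\beta$, and also at most $e^\xi$ times the corresponding term of $V$. With $g=\min\{1,V\}$ this gives
$$V'\le V+\zeta,\qquad \zeta:=\min\{\xi,e^\xi V\}\le e^\xi g.$$

Correcting one answer multiplies $g$ by at most $e^{2\lambda}$. Consider the law of the answers tilted by $g$. Under it, each answer is correct with conditional odds at most $e^{4\lambda}$, whatever the other answers are. By sequential coupling, this law is dominated by independent signs of mean $\tanh2\lambda\le2\beta$.

Each such sign $x$ satisfies $Ee^{3\lambda x}\le e^{6\lambda\beta+9\lambda^2/2}\le e^{3\lambda(A-1)\beta}$. The maximal inequality for nonnegative supermartingales gives $\Pr(\xi\ge s)\le e^{-3s}$, and so $Ee^{2\xi}\le3$. Since $\xi$ is increasing in the answers, we conclude that $E_z[e^{2\xi}g]\le3E_zg$.

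Finally,
$$e^{V'/9-V}\le e^{-V/2}+(e^{\zeta/9}-1)\le1-g/3+e^{2\xi}g/9.$$
Hence $Ee^{V'/9-V}\le1$, and by Jensen's inequality $Ee^{c_1(V'/9-V)}\le1$. Combining this with (7) by Cauchy–Schwarz gives $E[\Pi^{-1/2}e^{c_1V'/18}]\le1$. By Lemma 13(b), $\omega(Au,Av)\le CV'$. □

### A.3 Proof of Lemma 5

List first the pairs ordered by $W$, then the tied pairs on which $L$ and $L'$ agree, and last the $r$ pairs on which they disagree. Expectations are taken with $L$ true and the crowd $G_n$. Write $J=J_n(r,D)$ and $u=r/3$, and omit the arguments $(u,v)$ of $\omega$.

For $M-D\le t\le M-r$ let $U_t=f(Y_t,t)/f(y_0,M-D)$. Then $U_{t+1}=U_t(1+\hat\beta_tx_{t+1})$, where $\hat\beta_t$ is the posterior mean under $G_n$. Let $\tau$ be the first $t$ with $U_t\ge2$, or $M-r$ if there is none. Then
$$U_\tau\le4,\qquad EU_\tau=1+E\sum_{t<\tau}U_t\hat\beta_t^2\le1+2J,\qquad E[1/U_\tau]=1.$$
The function $x+1/x-2$ is nonnegative for $x>0$, and at least $1/2$ for $x\ge2$. Hence $\Pr(U_\tau\ge2)\le4J$. We split the quantity in the lemma according to this event.

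**The case $U_\tau<2$.** Drop the factors $e^{-2\omega}$. Averaging $\ell_{z'}(Y',M)$ over the last $r$ answers gives $\ell_{z'}(Y_{M-r},M-r)(1-\beta\beta')^r$. So this case contributes at most $EU_\tau\le1+2J$.

**The case $U_\tau\ge2$.** Flipping the last $r$ answers and exchanging $z$ with $z'$ preserves $R$, the event and the integrand. We may therefore restrict to $z'\le z$ at the cost of a factor of $2$. Write $F=f_z(\cdot,M)$. We claim that
$$E\Big[e^{-2\omega_{z,Y}}\int_0^z\ell_{z'}(Y',M)e^{-2\omega_{z',Y'}}dz'\ \Big|\ z,x_1,\dots,x_\tau\Big]\le8F(Y_\tau).\tag{8}$$
Since $F(Y_\tau)\le f(Y_\tau,\tau)\le4f(y_0,M-D)$, the claim bounds this case by $2\cdot8\cdot4\cdot4J=256J$. That proves the lemma.

To prove (8), write $Y=Y_\tau+Z+X$ and $Y'=Y_\tau+Z-X$, where $X$ is the sum of the last $r$ answers. Under the conditioning, $X$ and $Z$ are independent sums of answers of bias $\beta$, with at most $D$ answers in total. Also, $F(y)\le F(Y_\tau)(1+e^{\lambda(y-Y_\tau)})$ for every $y$. We divide the integral into two parts.

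*First part: $\lambda'\le\lambda/2$ or $2X\ge\beta u$.* Here
$$\ell_{z'}(Y',M)\le\ell_{z'}(Y-\beta u,M)\big(1+e^{\lambda(\beta u/2-X)}\big).$$
Since $e^{-2\omega_{z,Y}}F(Y-\beta u)\le F(Y-\beta v)$, this part is at most
$$F(Y_\tau)\big(1+e^{\lambda(Z+X-\beta v)}\big)\big(1+e^{\lambda(\beta u/2-X)}\big).$$
Expand the product. By Lemma 13(d), each of the four terms has mean at most $F(Y_\tau)$.

*Second part: $\lambda'>\lambda/2$ and $2X<\beta u$.* Here $\beta/2\le\beta'\le\beta$. Lemma 13(a,b) gives
$$e^{-\omega_{z',Y'}}\le\frac{a}{f_{z'}(Y',M)},\qquad a:=e^{\lambda\beta u}F(Y'-\beta v/2).$$
Substitute $x=f_{z'}(Y',M)$, so that $dx=\ell_{z'}(Y',M)\,dz'$. The integral is at most $\int_0^\infty\min\{1,a^2/x^2\}\,dx=2a$. Using $\mathbb 1_{2X<\beta u}\le e^{\lambda(\beta u/2-X)}$, this part is at most
$$2F(Y_\tau)\,e^{\lambda\beta u}\big(e^{\lambda(\beta u/2-X)}+e^{\lambda(Z-X-\beta v/2)}\big).$$
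We have $3u=r$ and $u+2D\le v/2$. So by Lemma 13(d) the mean is at most $4F(Y_\tau)$. This proves (8). □

## B PROOF OF THEOREM 6 FOR $d<m$

Put $\Delta=\log(2em/(d+1))\ge1$ and $\beta_0=16/\sqrt m$.

**Lemma 14.** *For every crowd and every $t\ge m^2/4$,*
$$\phi_G(t)\ge\tfrac12E[\beta^2\mathbb 1_{\beta>\beta_0}]-3e^{-2m}.$$
*Moreover, $\varphi_n(0)\le C\varphi_n(3A^2m)+Ce^{-2m}$.*

*Proof.* Let $g=\max\{Y_t/t-\beta_0/4,0\}$. Then $\phi_G(t)\ge E[2g\beta-g^2]$. By Hoeffding's inequality, $|Y_t/t-\beta|\le\beta_0/4$ except with probability $2e^{-2m}$. On that event, $2g\beta-g^2\ge\frac12\beta^2\mathbb 1_{\beta>\beta_0}$. Off it, $2g\beta-g^2\ge-1$. This gives the first claim.

Let $k=3A^2m$. If $\beta\le\beta_0$, then Lemmas 13(b) and 3(b) give $\mu_0=\sigma_0\le e^{2\lambda\beta k}\sigma_{2k}\le C\mu_k$. Otherwise use $\mu_0\le\kappa\beta^2$. Integrate over $z\le z_n$, and apply Lemma 3(a) and the first claim for $G_n$. □

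### B.1 Upper bound

We have $N\Gamma_N(m)\ge1$. As in Section 4.1, we may assume that some $w\in\mathcal F$ fits $G$. Proposition 8 then removes all rankings at distance more than $m$. It remains to veto those at a distance $r$ with $d<r\le m$. There are at most $Q_1(m)=44^m$ of them.

Since $N\varphi_N(0)\ge\Delta$ and $N\le e^m$, Lemma 14 gives $N\varphi_N(3A^2m)\ge c\Delta$. On the event (2), $\bar\Omega(2Am,3Am)\ge cKm\Delta$. Each expert contributes at most $Cm$ to $\Omega(2Am,3Am)$. So by Chebyshev's inequality, except with probability $C/K$,
$$\Omega(2Am,3Am)\ge cKm\Delta.$$

**Good weights exist.** Fix a challenge by $L^*$, and let $\boldsymbol\beta$ be the vector of biases. For $M-3m\le t<M-2m$ put
$$a^t=(w(Y_{i,t},t))_{i\le n},\qquad s_t=\langle a^t,\boldsymbol\beta\rangle/\|a^t\|,$$
with $s_t=0$ if $a^t=0$. Let $\Pi=\prod_t\prod_i(1+a^t_ix_{i,t+1})$.

For $|y|\le1/3$ we have $\sqrt{1+y}\le1+y/2-y^2/10$. Given the percentiles and the earlier answers, the $t$-th factor of $\Pi^{1/2}$ therefore has mean at most
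$$\exp\big(\tfrac12\langle a^t,\boldsymbol\beta\rangle-\tfrac1{10}\|a^t\|^2\big)\le e^{s_t^2}.$$
Thus $E[\Pi^{1/2}e^{-\sum_ts_t^2}]\le1$. Lemma 4 and Cauchy–Schwarz give
$$E\exp\Big(\tfrac12\Big(c\,\Omega(2Am,3Am)-\sum_ts_t^2\Big)\Big)\le1.$$
With probability $1-o(1)$, all the challenges under consideration satisfy $\sum_ts_t^2\ge c\,\Omega(2Am,3Am)-10m$. In each of them, some $t$ then has $s_t^2\ge cK\Delta$.

**The rule selects good weights.** A challenge has at most $m|\mathcal F|$ candidate vectors $q$, all determined by the first $M-2m$ answers. Each is evaluated on the next $m$ answers. By Hoeffding's inequality, its average score differs from $\langle q,\boldsymbol\beta\rangle$ by more than $C$ with probability at most $2e^{-C^2m/2}$. Take a union bound over candidates and challenges. For large $K$, every selected vector satisfies $\langle q,\boldsymbol\beta\rangle\ge4\sqrt\Delta$.

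**The veto.** Given the percentiles, the selected vector is independent of the disputed answers. Since $r>d$, the weighted margin has conditional mean at least $4r\sqrt{\log(2em/r)}$. It misses the veto threshold with probability at most $(2em/r)^{-2r}$. By Lemma 1 these probabilities sum to $O(1/m)$.

For large $K$ and $m$, the total failure probability is below $1/3$. □

### B.2 Lower bound

By (6) we may assume $n\Gamma_n(d)\le\epsilon$, for a constant $\epsilon$ as small as we wish. If $n\Gamma_n(m)\le C\epsilon$, then Proposition 9 shows that no rule achieves even $m$. We may therefore assume $n\varphi_n(0)\le\epsilon\Delta$. Since $\Gamma_n(m)\le C\varphi_n(0)$, we may also assume $d+1\le m/10^4$. As before, we pass to the crowd $G_n$ at a cost of $0.1$ in probability.

Let $k=2(d+1)$ and $j=\lfloor m/(2k)\rfloor\ge2500$. In a fixed ranking $L^0$, choose $k$ groups of $j$ adjacent pairs, with all $kj$ pairs disjoint. Form $L^*$ by swapping one uniformly random pair in each group.

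Two such rankings that differ in $a$ groups are at distance $2a$. So a ball of radius $d$ has prior mass at most $2^kj^{d-k}\le(j/4)^{-k/2}$.

We bound the Kullback–Leibler divergence between the laws of one report under $L^*$ and under $L^0$. List the $k$ swapped pairs last, and let $Y_t,Y'_t$ be the scores under the two rankings. On a swapped pair, the two conditional means are $\hat\beta(Y_t,t)$ and $-\hat\beta(Y'_t,t)$. Both lie in $[-\bar\beta,\bar\beta]$, so this pair contributes at most
$$C\,E\big[\hat\beta(Y_t,t)^2+\hat\beta(Y'_t,t)^2\big]\le2C\varphi_n(0).$$
The inequality holds because $\hat\beta$ is nondecreasing in the score and $Y'_t$ is stochastically smaller than $Y_t$.

The mutual information between $L^*$ and all the reports is therefore at most $Cnk\varphi_n(0)\le C\epsilon k\Delta$. By Fano's inequality, any rule succeeds with probability at most
$$\frac{C\epsilon k\Delta+\log2}{(k/2)\log(j/4)}\le\frac15,$$
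where we used $\Delta\le2\log(j/4)$ and took $\epsilon$ small. Adding the $0.1$ lost in trimming leaves this below $2/3$. □
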